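\documentclass[pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ui}{U_{\rm init}}
\newcommand{\Ue}{U_{\rm end}}
\newcommand{\Uh}{U_{\rm hold}}
\newcommand{\Wd}{W_{\rm diss}}
\newcommand{\Wm}{W_{\rm min}}
\newcommand{\Vol}{\operatorname{Vol}}

\begin{document}

\title{Approaching the ultimate accuracy of the Hamiltonian Jarzynski estimator by mass modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hamiltonian Jarzynski estimator computes a partition function from deterministic trajectories with a virtual, time-dependent mass. It is exact for certain harmonic protocols. For an anharmonic target, conservation of phase-space volume bounds its error from below, whatever the protocol. In this paper, we prove that this bound can be approached arbitrarily closely by modulating one positive scalar mass, in any dimension and without assuming ergodicity. The result holds for every non-quadratic, confining $C^3$ target potential with polynomial growth bounds, and for a generic Gaussian initial distribution. Between its initial and final jumps, the potential is held fixed at a point near the start of the usual linear interpolation. We then evaluate the bound. In dimension $N\ge2$, the infimum of the dissipative work is at most $0.83+\frac12\ln(1+v/N)$, where $v$ is the equilibrium variance of the target potential. If $v=O(N)$, a number of trajectories independent of $N$ gives any prescribed relative accuracy, regardless of the number of wells. With enough auxiliary harmonic coordinates, one trajectory suffices. The mass schedules depend on the target, and we do not bound the cost of finding or simulating them.
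\end{abstract}

\maketitle

\section{Introduction}

Nonequilibrium statistical mechanics provides several standard algorithms for computing a partition function
\begin{equation}
Z\coloneqq\int_{\R^N}e^{-\Ue(q)}\,dq,
\end{equation}
which determines a free energy in physics and a model evidence in statistics. We set the inverse temperature to one. Many of these algorithms rest on the Jarzynski equality \cite{Jarzynski1997}, $\av{e^{-W}}=e^{-\Delta F}$. One starts from a tractable equilibrium, drives the system to the target, and averages the exponential of the work $W$. The average is usually dominated by rare trajectories. Escorting fields can remove its fluctuations \cite{Vaikuntanathan2008,Lee2026}, but an entire time-dependent vector field must then be supplied.

Ishida and Hasegawa \cite{Ishida2021} proposed the Hamiltonian Jarzynski estimator (HJE), in which the heat bath is replaced by a virtual momentum with an adjustable mass $m(t)$. They found protocols without dissipation for the translation and scaling of a harmonic potential. The scaling protocol needs a time-dependent mass, and they singled out this freedom as a promising direction. Their evidence for anharmonic and multimodal targets was numerical. Two questions therefore remain: how accurate can the HJE be for a general target, and how much of that accuracy can the mass deliver?

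Part of the first answer is known. A Hamiltonian flow can do no better than to map each energy shell to the shell enclosing the same volume. This principle goes back to Gardner \cite{Gardner1963}. It has been applied to the mean work \cite{Allahverdyan2007}, to the fluctuations of $e^{-W}$ \cite{Xiao2015,Deng2017}, and to volume-preserving generative models \cite{Draxler2024}. Slow driving realizes the shell map when the motion on every shell is ergodic \cite{Deng2017,Campisi2025}, a hypothesis that already fails for a double well. Without ergodicity, the shell map can be approximated by unrestricted Hamiltonians \cite{Katok1973}, whose flows can in turn be approximated by arbitrary shears \cite{Berger2022}. The closest result to ours is that of Kazandjian, Pozzoli, and Sigalotti \cite{Kazandjian2025}. They approximate every rearrangement of a density with $N+1$ controls of either sign, which multiply linear potentials and a Gaussian bump. Their approximation is on compact sets or in Lebesgue norms of the density, and so does not control the mean work.

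The second question has so far had a negative partial answer. A varying mass is equivalent to a varying friction, as used in tempered Hamiltonian importance sampling \cite{Neal2005,Caterini2018}. Chen, Xu, and Campbell \cite{Chen2022} proved that even optimal tempering can fail to bring a Gaussian ensemble close to a Gaussian target.

In this paper, we show that anharmonicity removes this limitation. Under smoothness and growth assumptions and an explicit genericity condition, modulating the mass brings the HJE arbitrarily close to the best accuracy that any Hamiltonian protocol can have (Theorem~\ref{thm:main}). The potential only jumps once or twice, and all moments of the work converge. Thus one positive scalar control suffices in every dimension.

We also show that this optimum is mild. For $N\ge2$ it is bounded in terms of the heat capacity per degree of freedom alone, with no reference to barriers or mixing times (Theorem~\ref{thm:size}). It tends to zero when harmonic coordinates are added (Theorem~\ref{thm:aux}). The genericity condition cannot be omitted: for independent double wells, it separates an exponential number of trajectories from a bounded number. These results concern attainable accuracy. They do not provide an efficient way to find the mass schedule.

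\section{Method}
\label{sec:method}

We call a potential $U$ on $\R^N$ \emph{regular} if it is $C^3$, its third derivatives grow at most polynomially, and $U(q)\ge c|q|^\kappa-C$ for some $c,\kappa,C>0$. Throughout, $\Ue$ is regular and the initial distribution is Gaussian:
\begin{equation}
\Ui(q)=\tfrac12(q-\mu)^{\mathsf T}A(q-\mu),
\end{equation}
with $A$ positive definite and partition function $Z_0$. The HJE draws $z_0=(q(0),p(0))$ from the initial equilibrium and evolves it during $t\in[0,\tau]$ under
\begin{equation}
H(q,p;t)=\frac{|p|^2}{2m(t)}+U(q;t).
\end{equation}
A \emph{protocol} is a choice of $m(t)>0$ and $U(q;t)$, with $U(q;0)=\Ui(q)$ and $U(q;\tau)=\Ue(q)$, whose flow is globally defined. Jumps in time are allowed, including at $t=0$ and $t=\tau$. The work $W$ is the final value of $H$ minus its initial value. With the mass ratio $r\coloneqq m(\tau)/m(0)$, the Jarzynski equality reads
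\begin{equation}
\av{e^{-W}}=e^{-\Delta F}=r^{N/2}Z/Z_0 .
\end{equation}
We write $w\coloneqq e^{\Delta F-W}$, and $\bar w_n$ for its average over $n$ independent trajectories. Then $\bar w_n$ is the estimate of $Z$ divided by the true value. We measure accuracy by the relative error $\av{|\bar w_n-1|}$ and by the dissipative work $\Wd\coloneqq\av W-\Delta F=\av{-\ln w}$.

We measure both $p$ and $t$ in units of $\sqrt{m(0)}$. The dynamics becomes
\begin{equation}
\label{eq:reduced}
\dot q=u(t)\,p,\qquad \dot p=-\nabla U(q;t),\qquad u\coloneqq m(0)/m,
\end{equation}
and the boundary Hamiltonians are $H_0=|p|^2/2+\Ui$ and $H_1=|p|^2/(2r)+\Ue$. A suitable $m(0)$ fits any reduced duration into a given $\tau$. The value of $\tau$ is therefore neither a restriction nor a measure of computational cost.

Let $B$ be a positive definite matrix and $T$ a symmetric trilinear form. We call the pair $(B,T)$ \emph{generic} if the eigenvalues of $B$ are distinct and its eigenvectors satisfy
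\begin{equation}
\label{eq:generic}
T(e_i,e_i,e_l)\ne0\qquad\text{for all }i,l.
\end{equation}
If $T\neq0$, this holds for almost every $B$ (Appendix~\ref{app:lower}). We study two classes of protocols. In both, $m(t)$ is a free, positive, piecewise smooth function.

\emph{Class (a).} The pair $(A,\nabla^3\Ue(\mu))$ is generic. For some constant $s\in(0,1)$,
\begin{equation}
U(q;t)=(1-s)\Ui(q)+s\,\Ue(q),\qquad 0<t<\tau .
\end{equation}
This class is available for every non-quadratic regular target: take any $\mu$ with $\nabla^3\Ue(\mu)\ne0$ and almost any $A$.

\emph{Class (b).} A regular potential $\Uh$ is fixed in advance. Its only critical point is $\mu$, and the pair $(\nabla^2\Uh(\mu),\nabla^3\Uh(\mu))$ is generic. For some $t_1\in(0,\tau)$,
\begin{equation}
U(q;t)=\begin{cases}\Ui(q),&0\le t<t_1,\\ \Uh(q),&t_1\le t<\tau.\end{cases}
\end{equation}
If the target itself satisfies these conditions, we may take $\Uh=\Ue$. The potential is then switched exactly once.

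\section{Theoretical analysis}

We first recall the limit that applies to all protocols. We then show that both classes approach it, and finally estimate its size.

\subsection{Limit set by phase-space volume}

Let $\Omega_i(E)\coloneqq\Vol\{H_i\le E\}$. Integration over the Gaussian variables gives
\begin{equation}
\label{eq:omega}
\Omega_0(E)\propto E_+^N,\qquad
\Omega_1(E)\propto r^{N/2}\int\bigl(E-\Ue(q)\bigr)_+^{N/2}dq .
\end{equation}
Both functions are continuous, and they increase strictly from $0$ to $\infty$ above the ground-state energy. The shell map $h\coloneqq\Omega_1^{-1}\circ\Omega_0$ is therefore well defined. We define the \emph{ideal estimator} by the work
\begin{equation}
W^*\coloneqq h(H_0(z_0))-H_0(z_0),
\end{equation}
and form $w^*$, $\bar w_n^*$, and $\Wd^*(r)$ from it as before. Since $H_0(z_0)$ has the Gamma distribution of shape $N$, the quantity $\Wd^*(r)$ is a one-dimensional integral.

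\begin{proposition}
\label{prop:lower}
We have $\av{w^*}=1$. For every protocol with mass ratio $r$, every $n$, and every convex function $\varphi$ on $(0,\infty)$,
\begin{equation}
\av{\varphi(\bar w_n)}\ge\av{\varphi(\bar w_n^*)} .
\end{equation}
In particular, $\Wd\ge\Wd^*(r)$ and $\av{|\bar w_n-1|}\ge\av{|\bar w^*_n-1|}$.
\end{proposition}

This is the principle of Refs.~\cite{Gardner1963,Allahverdyan2007,Xiao2015,Deng2017,Draxler2024} in the form we need. A short proof is included in Appendix~\ref{app:lower}.

\subsection{Mass modulation}

Our main result is the converse.

\begin{theorem}
\label{thm:main}
Let $\Ue$ be regular and let $\tau,r>0$. Consider class (a) or class (b), under its hypotheses in Sec.~\ref{sec:method}. The class contains a sequence of protocols with duration $\tau$ and mass ratio $r$ along which
\begin{equation}
\label{eq:main}
\av{|W-W^*|^j}\to0\quad\text{for every }j\ge1,\qquad \av{|w-w^*|}\to0 .
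\end{equation}
Consequently, the infimum of $\Wd$ over the class equals its infimum over all protocols,
\begin{equation}
\Wm\coloneqq\inf_{r>0}\Wd^*(r).
\end{equation}
The two infima also coincide for $\av{|\bar w_n-1|}$, for each $n$.
\end{theorem}

In class (a), the constant $s$ tends to zero along the sequence. In class (b), the potentials do not depend on the required accuracy.

The proof occupies Appendices~\ref{app:linear} to \ref{app:main}, and its mechanism is as follows. A large mass produces a momentum kick, and a small mass produces free flight. Both act only forward in time and on all coordinates at once. In a harmonic potential with distinct frequencies, such pulses can nevertheless apply a separate area-preserving linear map to each normal mode.

We arrange the pulses like the lenses of a telescope, so that their linear effects on the momentum cancel and their cubic aberration remains. Reflection through the center reverses the aberration. This yields nonlinear kicks of both signs from a positive control. Cubic kicks and linear maps then generate every rearrangement of phase space. This last step is a classical counterpart of the universality argument of Lloyd and Braunstein \cite{Lloyd1999}. We carry out each approximation with control of the tails, which is needed for the work to converge.

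\subsection{Size of the limit}

The value $\Wm$ does not depend on $\mu$ or $A$, because a change of $A$ is absorbed by $r$. Let $v$ be the variance of $\Ue(q)$ under the target distribution $e^{-\Ue}/Z$, that is, its configurational heat capacity.

\begin{theorem}
\label{thm:size}
Let $\Ue$ be regular.
\begin{enumerate}
\item[(i)] $\Wm=0$ if and only if, for some constants $c$ and $E_{\rm g}$,
\begin{equation}
\label{eq:criterion}
\int e^{-\beta\Ue(q)}dq=c\,\beta^{-N/2}e^{-\beta E_{\rm g}}\qquad\text{for all }\beta>0 .
\end{equation}
If Eq.~\eqref{eq:criterion} fails, then also $\sup_r\av{\sqrt{w^*}}<1$.
\item[(ii)] If $N\ge2$, then
\begin{equation}
\label{eq:bound}
\Wm\le0.83+\tfrac12\ln\left(1+v/N\right).
\end{equation}
\item[(iii)] For all $C,\delta>0$ there is $n=n(C,\delta)$ such that, whenever $N\ge2$ and $v\le CN$, some mass ratio gives $\av{|\bar w_n^*-1|}<\delta$.
\end{enumerate}
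\end{theorem}

The derivation is given in Appendix~\ref{app:size}. Part (i) identifies what is special about the harmonic examples of Ref.~\cite{Ishida2021}. Dissipation can be made arbitrarily small exactly when the heat capacity equals $N/2$ at every temperature.

Parts (ii) and (iii) show that little is lost in other cases. For instance, $v\le N$ for every convex potential \cite{Fradelizi2016}, so $\Wm<1.2$ for all regular convex targets with $N\ge2$. By Theorem~\ref{thm:main}, the accuracy in part (iii) is achieved by an actual protocol of either class.

\subsection{Auxiliary coordinates}

We now add $k$ virtual positions $y$ and replace the target by $\Ue(q)+|y|^2/2$. This multiplies $Z$ by the known factor $(2\pi)^{k/2}$. The new coordinates act as a finite heat reservoir. Gaussian padding has a related use in Ref.~\cite{Lee2021}, for log-concave targets.

\begin{theorem}
\label{thm:aux}
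Let $\Ue$ be regular and $k\ge\max(1,2v)$. The augmented target satisfies
\begin{equation}
\label{eq:aux}
\Wm\le\frac{N+2v}{k}.
\end{equation}
Suppose also that $\Ue$ is not quadratic, $0<\delta\le1$, and $k>2(N+2v)/\delta^2$. Then class (a) on $\R^{N+k}$ contains a protocol with $\av{|w-1|}<\delta$.
\end{theorem}

Equation~\eqref{eq:aux} is derived in Appendix~\ref{app:size}. The second statement follows from Theorem~\ref{thm:main} and Pinsker's inequality, $\av{|w-1|}\le\sqrt{2\Wd}$. Hence a single deterministic trajectory can determine $Z$ to any relative accuracy in the mean, without an escorting field.

\section{Model systems}

We apply the theorems to two of the types of target simulated in Ref.~\cite{Ishida2021}.

\subsection{Double-well potentials}

Let $\Ue(q)=\sum_{i=1}^N(bq_i^4-q_i^2)$ with $b>0$, and let $\mu=(\mu_0,\dots,\mu_0)$ with $\mu_0\ne0$. For $N=1$, the integral in Eq.~\eqref{eq:criterion} is of order $\beta^{-1/4}$ as $\beta\to0$. By Theorem~\ref{thm:size}(i), the one-dimensional problem has $\Wm^{(1)}>0$ and $\theta\coloneqq\sup_r\av{\sqrt{w^*}}<1$.

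First take $A=I$. Consider any mass $m(t)$ and any interpolation $(1-s(t))\Ui+s(t)\Ue$ with $0\le s(t)\le1$. The coordinates evolve independently, so $w$ is a product of $N$ independent one-dimensional weights. Proposition~\ref{prop:lower} gives $\Wd\ge N\Wm^{(1)}$ and $\av{\sqrt w}\le\theta^N$. Markov's inequality and the subadditivity of the square root then yield
\begin{equation}
\Pr(\bar w_n\ge1/2)\le\sqrt{2n}\,\theta^N .
\end{equation}
Every such protocol needs exponentially many trajectories, however slow it is.

Now perturb $A$ by an arbitrarily small generic matrix. Since $v$ is proportional to $N$, Theorems~\ref{thm:main} and \ref{thm:size} give protocols of class (a) that need only a number of trajectories independent of $N$.

Class (b) also applies to this multimodal target. Take $\mu$ at one of its minima and $\Uh=(\Ui+\Ue)/2$. For $A>2I$ this potential is strongly convex with its minimum at $\mu$, and the genericity condition holds for almost every such $A$.

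\subsection{Gaussian mixture model}

Let the target be an equally weighted mixture of $J\ge2$ Gaussians with unit covariance and distinct means. Its potential is regular and not quadratic. Write a sample as $q=\mu_\iota+\eta$, where $\iota$ is the component label and $\eta$ is standard Gaussian. Bayes' formula gives
\begin{equation}
\Ue(q)=|\eta|^2/2+\ln\Pr(\iota\,|\,q)+\text{const}.
\end{equation}
The event $\Pr(\iota\,|\,q)<e^{-x}$ has probability at most $Je^{-x}$. The middle term therefore has second moment at most $(\ln J+2)^2$, and $v\le N+2(\ln J+2)^2$. For $N\ge2$ and up to $e^{\sqrt N}$ peaks in any arrangement, class (a) thus reaches a given relative accuracy with a number of trajectories that depends on that accuracy alone.

\section{Concluding remarks}

We have determined the attainable accuracy of the HJE for regular non-quadratic targets and generic Gaussian initial distributions. It is the limit set by phase-space volume, and modulation of the virtual mass approaches it. For $N\ge2$ the limit is bounded through $v/N$, and auxiliary coordinates make it arbitrarily small. In this precise sense, the expectation of Ref.~\cite{Ishida2021} about the time-dependent mass is correct well beyond harmonic potentials.

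Three restrictions should be kept in mind. First, the schedules are built from the level sets of the target, and we have no bound on their number of pulses or on the range of the mass. A small number of trajectories therefore does not imply a small computational cost. Second, Eq.~\eqref{eq:main} controls all moments of $W$ but only the mean absolute error of $w$. We do not claim that the variance of $w$ converges. Third, our potentials are piecewise constant in time. We leave open whether the mass alone suffices when the potential is ramped at constant speed.

\appendix

\section{Lower bound and genericity}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mathcal Z_i=\int e^{-H_i}dz$ and $\rho_i=e^{-H_i}/\mathcal Z_i$. If $\Phi$ is the flow of the protocol, then $w=(\rho_1\circ\Phi)/\rho_0$. Similarly, $w^*=\rho^*/\rho_0$ with $\rho^*=e^{-h(H_0)}/\mathcal Z_1$. The functions $\rho_1$, $\rho_1\circ\Phi$, and $\rho^*$ have superlevel sets of equal volumes. Hence $\av{w^*}=\av w=1$. For $c>0$,
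\begin{align*}
\av{(w-c)_+}&=\int_0^\infty\Vol\bigl(\{\rho_1\circ\Phi>x\}\setminus\{c\rho_0>x\}\bigr)\,dx\\
&\ge\int_0^\infty\bigl(\Vol\{\rho^*>x\}-\Vol\{c\rho_0>x\}\bigr)_+dx=\av{(w^*-c)_+}.
\end{align*}
The last equality holds because both sets are sublevel sets of $H_0$, so one contains the other. Together with equality of the means, these inequalities characterize the convex order. This proves the case $n=1$. For general $n$, replace the independent summands one at a time.
\end{proof}

We next show that $(B,T)$ is generic for almost every $B$ if $T\ne0$. The case $N=1$ is immediate. For $N\ge2$, almost every $B$ has distinct eigenvalues, and Lebesgue measure induces Haar measure on its eigenframe. Each expression in Eq.~\eqref{eq:generic} is an analytic function on the connected group $SO(N)$, so it suffices that none vanishes identically.

For $i=l$, this holds because the cubic form $T(e,e,e)$ is nonzero. For $i\neq l$, suppose that $T(e,e,e')=0$ for all orthonormal $e,e'$. The cubic form is then constant on the unit sphere. Being odd, it is zero, which is a contradiction.

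\section{Pulse sequences and linear maps}
\label{app:linear}

Appendices~\ref{app:linear} to \ref{app:rearrange} treat both classes at once. We take $\mu=0$. We say that continuous maps converge \emph{tamely} if they converge locally uniformly and share a bound $C(1+|z|)^C$. Random variables converge \emph{in moments} if they converge in $L^j$ for every finite $j$; this topology is metrizable.

Tame convergence is preserved by composition. Moreover, if $\Phi_s\to\Phi$ tamely and $\xi_s\to\xi$ in moments, then $\Phi_s(\xi_s)\to\Phi(\xi)$ in moments. Indeed, there is convergence in probability, and all moments are bounded.

We consider potentials
\begin{equation}
\label{eq:family}
U_s=U_0+sV_s,\qquad U_0(q)=\tfrac12\sum_i\lambda_iq_i^2,\qquad 0\le s<1,
\end{equation}
with the following properties.
\begin{itemize}
\item The $\lambda_i$ are positive and distinct.
\item Each $V_s$ is $C^1$, and $\nabla V_s\to\nabla V_0$ tamely as $s\to0$.
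\item $V_0$ is $C^3$ with polynomially bounded third derivatives, and $\partial_i^2\partial_lV_0(0)\ne0$ for all $i,l$.
\end{itemize}
Define the drift and the kick by
\begin{equation}
D_t(q,p)=(q+tp,\,p),\qquad K_f(q,p)=(q,\,p-\nabla f(q)).
\end{equation}
An \emph{$s$-sequence} is a finite composition of maps $D_t$ and $K_{aU_s}$ with $t,a\ge0$.

Let $\mathcal R$ be the set of random points $\xi$ such that $\Phi_s(z_0)\to\xi$ in moments as $s\to0$, for some $s$-sequences $\Phi_s$. Their lengths may depend on $s$. Equivalently, the distance from $\xi$ to the set of all $\Phi_s(z_0)$ tends to zero. Thus $\mathcal R$ is closed, and it contains $z_0$.

A \emph{gate} is a continuous map of polynomial growth that sends $\mathcal R$ into itself. By the preceding remarks, compositions of gates and tame limits of gates are gates. So is every tame limit of $s$-sequences as $s\to0$.

Let $\mathcal G=SL(2,\R)^N$, with the $i$th factor acting on the plane $(q_i,p_i)$.

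\begin{lemma}
\label{lem:linear}
Every element of $\mathcal G$ is a $0$-sequence, and hence a gate.
\end{lemma}

\begin{proof}
We follow a standard argument from control theory on Lie groups \cite{Jurdjevic1972}. Let $\mathsf e_i$ and $\mathsf f_i$ be the upper and lower nilpotent generators of the $i$th factor, and let $\mathsf h_i=[\mathsf e_i,\mathsf f_i]$. Drifts and kicks are generated by $\mathsf E=\sum\mathsf e_i$ and $\mathsf F=-\sum\lambda_i\mathsf f_i$.

Repeated brackets of $[\mathsf F,\mathsf E]=\sum\lambda_i\mathsf h_i$ with $\mathsf E$ give $\sum_i(2\lambda_i)^j\mathsf e_i$ for all $j\ge0$. By the Vandermonde determinant, their span contains every $\mathsf e_i$. Brackets with $\mathsf F$ then give $\mathsf h_i$ and $\mathsf f_i$. Thus $\mathsf E$ and $\mathsf F$ generate the Lie algebra of $\mathcal G$.

Let $\mathcal S$ be the semigroup of $0$-sequences. By the Lie product formula, its closure contains $e^{t(u\mathsf E+\mathsf F)}$ for $t\ge0$ and $u=1,2$. These harmonic flows are quasiperiodic, so the closure also contains them for $t<0$. They generate the connected group $\mathcal G$, and therefore $\mathcal S$ is dense.

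Krener's theorem \cite{Krener1974} states that the forward reachable sets of a bracket-generating family have nonempty interior. Hence, for $L\in\mathcal G$, the set $L(\operatorname{int}\mathcal S)^{-1}$ is open and nonempty. It meets $\mathcal S$, which gives $L\in\mathcal S$. Finally, a $0$-sequence is the tame limit of the $s$-sequences with the same coefficients.
\end{proof}

\section{Nonlinear kicks}
\label{app:kicks}

Let $\mathcal C$ be the set of $f$ such that $K_{bf}$ is a gate for every $b>0$. It is closed under sums, positive multiples, and tame limits of gradients. By Lemma~\ref{lem:linear}, it contains the constants and all diagonal quadratic forms. It is also invariant under $f(q)\mapsto f(Yq)$ for invertible diagonal $Y$, by conjugation with $(q,p)\mapsto(Yq,Y^{-1}p)$. The set $\mathcal V=\mathcal C\cap(-\mathcal C)$ is a vector space with the same invariance.

We will use the scaling $S_\epsilon(q,p)=(q,\epsilon p)$ with $\epsilon>0$. It satisfies
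\begin{equation}
\label{eq:scaling}
S_\epsilon^{-1}D_tS_\epsilon=D_{\epsilon t},\qquad S_\epsilon^{-1}K_fS_\epsilon=K_{f/\epsilon},
\end{equation}
so conjugation by $S_\epsilon$ maps $s$-sequences to $s$-sequences.

\begin{lemma}
\label{lem:cubic}
$q_i^2q_l\in\mathcal V$ for all $i,l$.
\end{lemma}

\begin{proof}
\emph{Step 1: the aberration of a telescope.}
Consider a $0$-sequence with total map $L$ and kick strengths $a_1,\dots,a_J$. Call it a \emph{telescope} if $L$ preserves $\{p=0\}$. In that case $L(q,p)=(Xq+Bp,X^{-1}p)$ with diagonal $X$ and $B$. Let $L_j$ be the product of the factors up to and including the $j$th kick. Write the position component of $L_j(q,0)$ as $X_jq$, where $X_j=\operatorname{diag}(x_j^1,\dots,x_j^N)$. We claim that
\begin{equation}
\label{eq:aberration}
f(q)\coloneqq\sum_ja_jV_0(X_jq)\in\mathcal C .
\end{equation}

Let $\Phi_s$ be the $s$-sequence with the same coefficients, and let $q_j^s(z)$ be the position at its $j$th kick. Induction over the factors gives the exact identity
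\begin{equation}
\Phi_s(z)=Lz-s\sum_ja_j\,LL_j^{-1}\bigl(0,\nabla V_s(q_j^s(z))\bigr).
\end{equation}
Each $2\times2$ block of $L_j$ has determinant one, so the momentum component of $LL_j^{-1}(0,\eta)$ is $X^{-1}X_j\eta$. Fix $b>0$. As $s\to0$, we have $q_j^s(q,sp/b)\to X_jq$ tamely. Therefore
\begin{equation}
S_{s/b}^{-1}\Phi_sS_{s/b}(q,p)\to\bigl(Xq,\;X^{-1}(p-b\nabla f(q))\bigr)
\end{equation}
tamely. By Eq.~\eqref{eq:scaling}, the limit is a gate. Composing it with an element of $\mathcal G$ gives $K_{bf}$, which proves Eq.~\eqref{eq:aberration}.

\emph{Step 2: the cubic term.}
In the $i$th plane, follow the ray $(x^i,y^i)$ that starts at $(1,0)$ under the $0$-sequence. Its momentum $y^i$ vanishes at both ends, and the $j$th kick changes it by $-a_j\lambda_ix_j^i$. The quantity $x^iy^l-x^ly^i$ also vanishes at both ends. Drifts preserve it, and the $j$th kick changes it by $a_j(\lambda_i-\lambda_l)x_j^ix_j^l$. Hence
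\begin{equation}
\sum_ja_jx_j^i=0,\qquad \sum_ja_jx_j^ix_j^l=0\quad(i\ne l).
\end{equation}
The Taylor expansion of $f$ at $0$ thus has no linear term, and its quadratic term $f_2$ is diagonal. It follows that
\[
\epsilon^{-3}\bigl[f(\epsilon q)-f(0)-\epsilon^2f_2(q)\bigr]\in\mathcal C .
\]
As $\epsilon\to0$, the gradient of this function converges tamely to that of the cubic Taylor term $f_3$. So $f_3\in\mathcal C$. Since $f_3(-q)=-f_3(q)$, we obtain $f_3\in\mathcal V$.

Distinct monomials transform by distinct characters under diagonal scalings. Therefore $\mathcal V$ contains every monomial that occurs in $f_3$. The coefficient of $q_i^2q_l$ in $f_3$ is a nonzero multiple of
\begin{equation}
c_{il}\coloneqq\sum_ja_j(x_j^i)^2x_j^l .
\end{equation}

\emph{Step 3: a telescope with $c_{il}\ne0$.}
Fix $i$. We concatenate three $0$-sequences.

The first is a kick of strength $1$ followed by $D_{1/\lambda_i}$. It contributes $1$ to $c_{il}$. It takes ray $i$ to $(0,-\lambda_i)$, and each other ray $l$ to a nonzero vector $\zeta_l$.

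For the second, use Lemma~\ref{lem:linear} to fix a sequence that rotates plane $i$ by a quarter turn and acts as the identity on the other planes. Conjugate it by $S_\epsilon$. Its kick strengths are then $O(1/\epsilon)$. Throughout this part, $x^i=O(\epsilon)$ and the other positions are $O(1)$, so it contributes $O(\epsilon)$. Ray $i$ ends at $(\pm\epsilon\lambda_i,0)$, and the other rays return to $\zeta_l$.

The third acts as the identity on plane $i$ and maps each $\zeta_l$ to $(1,0)$. It is independent of $\epsilon$, so $x^i=O(\epsilon)$ throughout and it contributes $O(\epsilon^2)$.

All rays end with zero momentum, so the concatenation is a telescope. It has $c_{il}=1+O(\epsilon)$ for every $l$, including $l=i$.
\end{proof}

\begin{lemma}
\label{lem:poly}
$\mathcal V$ contains every monomial of degree greater than $2N$.
\end{lemma}

\begin{proof}
We use a conjugation familiar from bilinear control \cite{Duca2021,Kazandjian2025}. For a polynomial $f\in\mathcal V$ and $t\in\R$, the gate $K_{-f/\epsilon}D_{t\epsilon^2}K_{f/\epsilon}$ maps $(q,p)$ to
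\[
\Bigl(q',\;p+\frac{\nabla f(q')-\nabla f(q)}{\epsilon}\Bigr),\qquad q'=q-t\epsilon\nabla f(q)+t\epsilon^2p .
\]
This map is polynomial in $(\epsilon,q,p)$, and it tends tamely to $K_{t|\nabla f|^2/2}$ as $\epsilon\to0$. By polarization, $\nabla f\cdot\nabla g\in\mathcal V$ for all polynomials $f,g\in\mathcal V$.

Let $q^\alpha\in\mathcal V$ be a nonconstant monomial and fix $l$. If $\alpha_l\ge1$, then $\nabla q_l^3\cdot\nabla q^\alpha=3\alpha_l\,q_lq^\alpha$. If $\alpha_l=0$, choose $i$ with $\alpha_i\ge1$; then $\nabla(q_i^2q_l)\cdot\nabla q^\alpha=2\alpha_i\,q_lq^\alpha$. In both cases $q_lq^\alpha\in\mathcal V$ by Lemma~\ref{lem:cubic}. Every monomial of degree greater than $2N$ is a multiple of some $q_i^3$, and the claim follows.
\end{proof}

\section{Rearrangement of phase space}
\label{app:rearrange}

Polynomial kicks create heavy tails, so we pass to bounded kicks before composing further. Let $\mathcal R'$ consist of those $\xi\in\mathcal R$ that have a density and satisfy $\av{e^{c|\xi|}}<\infty$ for all $c$. It contains $z_0$ and is preserved by $\mathcal G$.

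\begin{lemma}
\label{lem:flows}
The Hamiltonian flow of every $F\in C_c^\infty(\R^{2N})$ preserves $\mathcal R'$.
\end{lemma}

\begin{proof}
Fix $\xi\in\mathcal R'$ and let $\mathcal F=\{f:K_f(\xi)\in\mathcal R\}$. By dominated convergence, $\mathcal F$ is closed under almost everywhere convergence of gradients with a common bound $Ce^{C|q|}$. By Lemma~\ref{lem:poly}, it contains the polynomials whose terms all have degree greater than $2N$.

Let $\sigma$ be the characteristic function of a smooth, even, compactly supported probability density. It is a real Schwartz function with $\sigma(0)=1$. For a polynomial $P$ with $P(0)=0$, put
\[
f_n(q)=P(q)\bigl(1-\sigma(nq)\bigr)^{2N}.
\]
This is an entire function of exponential type whose Taylor series has only terms of degree greater than $2N$. The gradients of the partial sums converge and share a bound $C_ne^{C_n|q|}$. Hence $f_n\in\mathcal F$.

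As $n\to\infty$, we have $\nabla f_n\to\nabla P$ at every $q\ne0$. These gradients share a polynomial bound, because
\[
n|P(q)|\,|\nabla\sigma(nq)|\le\frac{|P(q)|}{|q|}\,\sup_x|x|\,|\nabla\sigma(x)| .
\]
Thus $\mathcal F$ contains all polynomials. By Taylor expansion, it then contains every $c\cos(\nu\cdot q+\vartheta)$. The corresponding kicks preserve volume and have bounded displacement, so they preserve $\mathcal R'$.

Rotations of the planes $(q_i,p_i)$ belong to $\mathcal G$, and they turn any linear form on $\R^{2N}$ into a linear form in $q$. Hence the flow of every Hamiltonian $c\cos(\nu\cdot z+\vartheta)$ with $\nu\in\R^{2N}$ preserves $\mathcal R'$. For a finite sum of such Hamiltonians, the Trotter products converge pointwise to the flow, with uniformly bounded displacement. That flow therefore preserves $\mathcal R'$ as well.

Finally, Riemann sums for the Fourier integral of $F$ are finite sums of this kind. They converge to $F$ locally in $C^2$, with uniformly bounded first and second derivatives. Their flows again converge pointwise with uniformly bounded displacement.
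\end{proof}

The next lemma combines the cube permutation argument of Refs.~\cite{Katok1973,Kazandjian2025} with a tail estimate.

\begin{lemma}
\label{lem:steer}
Let $\tilde H$ be a continuous function of polynomial growth on $\R^{2N}$ with compact sublevel sets. Suppose that $\Vol\{\tilde H\le E\}=\Omega_1(E)$ for all $E$. Then there are $\xi_n\in\mathcal R$ such that $\tilde H(\xi_n)\to h(H_0(z_0))$ in moments.
\end{lemma}

\begin{proof}
\emph{Step 1: permuting cells.}
Divide a coordinate cube $Q$ into congruent cubic cells. The union of two cells with a common face is a rectangle in one plane $(q_i,p_i)$ times a cube in the other variables. Write the rectangle as $|x|\le2$, $|y|\le1$ in centered, rescaled coordinates, and let
\[
\varrho=\bigl((x/2)^{2j}+y^{2j}\bigr)^{1/j}.
\]
This Hamiltonian is even and homogeneous of degree two. Its nonzero orbits thus have a common period, and the flow over half a period is $(x,y)\mapsto(-x,-y)$.

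Let $F=\phi(\varrho)\psi$. Here $\phi$ is smooth, is constant near $0$, has slope one on $[\eta,1-\eta]$, and vanishes near $[1,\infty)$. The factor $\psi$ is a smooth cutoff in the other variables, supported in their cube and equal to one on most of it. Where $\eta<\varrho<1-\eta$ and $\psi$ is locally equal to one, the flow of $F$ is that of $\varrho$. For large $j$ and small $\eta$, it therefore exchanges the two cells up to an arbitrarily small volume, and it fixes all points outside them.

Every permutation of the cells is a product of such exchanges. Hence it is realized, up to an arbitrarily small volume, by a diffeomorphism $\Psi$ that is the identity outside $Q$. By Lemma~\ref{lem:flows}, $\Psi(z_0)\in\mathcal R$.

\emph{Step 2: matching shells.}
Fix $E,\delta>0$, and choose $0=E_0<\dots<E_J=E$ with $h(E_j)-h(E_{j-1})\le\delta$. The open sets
\[
\{E_{j-1}<H_0<E_j\},\qquad\{h(E_{j-1})<\tilde H<h(E_j)\}
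\]
have equal volumes. Let $Q$ contain all of them. Given $\delta'>0$, take cells of diameter at most one. For each $j$, select equally many \emph{source cells} inside the first set and \emph{destination cells} inside the second. If the cells are small enough, the source cells can be chosen to cover $\{H_0\le E\}$ up to volume $\delta'$.

Choose a permutation that sends the source cells of each shell to its destination cells. Let it send the destination cells that are not source cells to the source cells that are not destination cells, and let it fix the rest. Realize it by $\Psi$ up to volume $\delta'$, and put $\Delta=|\tilde H\circ\Psi-h\circ H_0|$.

There is an exceptional subset of $Q$, of volume at most $2\delta'$, on which $\Delta$ is bounded by a constant depending only on $Q$. Outside this set there are two cases.
\begin{itemize}
\item If $H_0(z)\le E$, then $\Delta(z)\le\delta$.
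\item If $H_0(z)>E$, then either $|\Psi(z)-z|\le1$ or $H_0(\Psi(z))\le E<H_0(z)$. Hence $\Delta(z)\le C(1+|z|)^C$, with $C$ independent of $E$, $\delta$, and $\delta'$.
\end{itemize}
In the second case we used that $h$ grows at most polynomially. This follows from $\min\tilde H\le h(E')\le\max_{\{H_0\le E'\}}\tilde H$. Letting $\delta'\to0$, then $\delta\to0$, and then $E\to\infty$ makes every Gaussian moment of $\Delta$ tend to zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

It suffices to find protocols whose flows $\Phi$ satisfy $H_1(\Phi(z_0))\to h(H_0(z_0))$ in moments. This is the first part of Eq.~\eqref{eq:main}. It implies $w\to w^*$ in probability. Since $\av w=\av{w^*}=1$, Scheff\'e's lemma gives the second part. The statements about infima then follow from Proposition~\ref{prop:lower}.

\emph{Realizing pulses by masses.}
Let $U$ be a fixed regular potential in Eq.~\eqref{eq:reduced}. The flow over time $a$ with constant $u\to0$ converges locally uniformly to $K_{aU}$. For $u\le1$, energy conservation gives $U(q)\le U(q(0))+|p(0)|^2/2$. This bounds $q$ polynomially in the initial point, and integration of the force then bounds $p$.

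Similarly, the flow over time $\epsilon\to0$ with $u=t/\epsilon$ converges locally uniformly to $D_t$. Here $|p|^2\le|p(0)|^2+2\epsilon\,(U(q(0))-\min U)/t$, which bounds $p$ and then $q$. Both limits are thus tame. Every sequence of drifts and kicks in $U$ with nonnegative coefficients is therefore a tame limit of flows with piecewise constant positive mass. The values $u=1$ at the start and $u=1/r$ at the end are imposed by jumps, and the duration $\tau$ by the choice of $m(0)$.

\emph{Class (a).}
Use orthonormal coordinates that diagonalize $A$. Equation~\eqref{eq:family} holds with $U_0=\Ui$ and $V_s=\Ue-\Ui$. Apply Lemma~\ref{lem:steer} with $\tilde H=H_1$. Approximate $\xi_n$ by an $s$-sequence with small $s>0$, and then approximate that sequence by a flow in the regular potential $U_s$. This gives the required protocols.

\emph{Class (b).}
Normalize $\Uh(0)=0$ and diagonalize $\Lambda=\nabla^2\Uh(0)$. The protocol has three stages, which depend on a small parameter $s>0$.

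The first stage uses $\Ui$ to apply the compression $(q,p)\mapsto(sq,p/s)$. This is a sequence of drifts and kicks by Lemma~\ref{lem:linear}, applied to the distinct eigenvalues of $A$. In the variables $(x,y)=(q/s,sp)$, the state is then $z_0$ again.

The second stage uses $\Uh$. In the variables $(x,y)$, its sequences of drifts and kicks are exactly the $s$-sequences of
\[
U_s(x)=s^{-2}\Uh(sx).
\]
By Taylor's formula, this family has the form \eqref{eq:family}, with $V_0$ the cubic Taylor term of $\Uh$. We can therefore make $(x,y)$ converge in moments to any $\xi\in\mathcal R$ as $s\to0$.

The third stage also uses $\Uh$, and expands the ensemble again. Fix $\gamma>0$ with $\gamma^2<4\min_i\lambda_i$. Let $g(\vartheta)=s^2e^{\gamma\vartheta}$ for $0\le\vartheta\le T$, where $g(T)=1$. Set $dt=d\vartheta/g$, $u=g^2$, and $\tilde p=gp$. Equation~\eqref{eq:reduced} becomes
\begin{equation}
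\label{eq:antifriction}
\frac{dq}{d\vartheta}=\tilde p,\qquad \frac{d\tilde p}{d\vartheta}=\gamma\tilde p-\nabla\Uh(q).
\end{equation}
Let $\phi_\vartheta$ be its flow. We have $(q,\tilde p)=s(x,y)$ at the beginning of the stage and $\tilde p=p$ at the end. The stage thus maps $z=(x,y)$ to the final point $\phi_T(sz)$.

We claim that, along some sequence $s\to0$, these maps converge tamely to a volume-preserving diffeomorphism $\Theta$ of $\R^{2N}$. Given the claim, apply Lemma~\ref{lem:steer} to $\tilde H=H_1\circ\Theta$. Then choose $s$ small along that sequence, and realize the first two stages by masses. This completes the proof, so only the claim remains.

The energy $\mathcal E=|\tilde p|^2/2+\Uh$ is nonnegative and satisfies
\begin{equation}
\label{eq:energy}
0\le d\mathcal E/d\vartheta=\gamma|\tilde p|^2\le2\gamma\mathcal E .
\end{equation}
Hence the flow is complete. Since $0$ is the only critical point of $\Uh$, LaSalle's invariance principle shows that every orbit tends to the origin as $\vartheta\to-\infty$. The linearization $M$ of Eq.~\eqref{eq:antifriction} at the origin is diagonalizable, and all its eigenvalues have real part $\gamma/2$. The matrices $e^{-\gamma\vartheta/2}e^{\vartheta M}$ are therefore bounded, and they have determinant one.

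By Hartman's theorem \cite{Hartman1960}, a $C^2$ vector field is $C^1$-conjugate to its linearization near an equilibrium whose eigenvalues all have positive real part. So there is a local $C^1$ diffeomorphism $\chi$ with $\chi(0)=0$ and
\[
\phi_\vartheta\circ\chi=\chi\circ e^{\vartheta M}.
\]
Its derivative at $0$ commutes with $M$, so we may normalize it to be the identity. Because all orbits come from the origin, the conjugacy relation extends $\chi$ to a $C^1$ diffeomorphism of $\R^{2N}$. Both flows have Jacobian determinant $e^{N\gamma\vartheta}$. The Jacobian determinant of $\chi$ is thus constant along orbits, and so equals one.

Choose a sequence $s\to0$ along which $se^{TM}=e^{-\gamma T/2}e^{TM}$ converges to a matrix $R$. Then, locally uniformly,
\[
\phi_T(sz)=\chi\bigl(e^{TM}\chi^{-1}(sz)\bigr)\to\chi(Rz)\eqqcolon\Theta(z).
\]

For the polynomial bound, define $T_z$ by $e^{\gamma T_z/2}=1+|z|$. If $T\le T_z$, Eq.~\eqref{eq:energy} gives $\mathcal E(\phi_T(sz))\le(1+|z|)^4\mathcal E(sz)$. If $T>T_z$, then $|sz|<1$, so $|\chi^{-1}(sz)|\le Cs|z|$. The vector $e^{(T-T_z)M}\chi^{-1}(sz)$ is then bounded independently of $s$ and $z$, and so is $\phi_{T-T_z}(sz)$. The remaining time $T_z$ multiplies $\mathcal E$ by at most $(1+|z|)^4$. In both cases, regularity of $\Uh$ turns the energy bound into a polynomial bound on $\phi_T(sz)$ that is uniform in $s$. This proves the claim.\qed

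\section{$\Wd$ and error of the ideal estimator}
\label{app:size}

We prove Theorem~\ref{thm:size} and Eq.~\eqref{eq:aux} together. Allow $k\ge0$ auxiliary coordinates, and set $d=N+k$ and $a=N/2+k$. Then $\Omega_0(E)\propto E_+^d$ and
\begin{equation}
\label{eq:omega-aux}
\Omega_1(E)\propto r^{d/2}\int_{\R^N}\bigl(E-\Ue(q)\bigr)_+^a\,dq .
\end{equation}
Let $X_i=\ln\Omega_i(H_i)$, with the phase point drawn from $\rho_i$. Its density is $g_i(x)=e^{x-\varepsilon_i(x)}/\mathcal Z_i$, where $\varepsilon_i$ is the inverse function of $\ln\Omega_i$. Therefore
\begin{equation}
\label{eq:onedim}
w^*=\frac{g_1(X_0)}{g_0(X_0)},\qquad \Wd^*=\int g_0\ln\frac{g_0}{g_1}\,dx .
\end{equation}
Changing $r$ translates $g_1$, and every translation is possible.

Let $\psi_a(x)=x_+^ae^{-x}/\Gamma(a+1)$. From the formulas for $\Omega_0$ and $\Omega_1$,
\begin{equation}
\label{eq:f}
g_0(\ln\Omega_0(E))=\psi_d(E),\qquad
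g_1(\ln\Omega_1(E))=\frac{\Omega_1(E)e^{-E}}{\mathcal Z_1}=\av{\psi_a(E-\Ue)}_{\rm end}\eqqcolon f(E),
\end{equation}
where $\av\cdot_{\rm end}$ is the average over the target distribution. Thus $f$ is a continuous probability density with variance $a+1+v$, and it vanishes at infinity.

\subsection{Vanishing dissipation}

Let $k=0$. If $\Wm=0$ or $\sup_r\av{\sqrt{w^*}}=1$, then some translates of $g_1$ converge to $g_0$ in $L^1$. The shifts must stay bounded, so $g_1=g_0$ for some $r$. This means that $\varepsilon_1-\varepsilon_0$ is a constant $E_{\rm g}$, and hence $\Omega_1(E)\propto(E-E_{\rm g})_+^N$. Conversely, if $\Omega_1$ has this form, some $r$ gives $g_1=g_0$. Finally,
\[
\beta\int\Omega_1(E)e^{-\beta E}dE=(2\pi r/\beta)^{N/2}\int e^{-\beta\Ue}dq .
\]
By uniqueness of the Laplace transform, this form of $\Omega_1$ is equivalent to Eq.~\eqref{eq:criterion}. This proves part (i).

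\subsection{Upper bounds on $\Wm$}

Assume $a\ge1$. By Eq.~\eqref{eq:omega-aux}, $\Omega_1^{1/a}$ is a multiple of the $L^a$ norm of $(E-\Ue)_+$. It is therefore convex in $E$, for any target. Let $E_*$ maximize $f$. Then $\Omega_1(E)\le\Omega_1(E_*)e^{E-E_*}$ for all $E$, with equality at $E_*$. This fixes the slope of a supporting line of $\Omega_1^{1/a}$ at $E_*$, and gives
\[
\Omega_1(E)^{1/a}\ge\Omega_1(E_*)^{1/a}\bigl(1+(E-E_*)/a\bigr).
\]
With $x_*=\ln\Omega_1(E_*)$, it follows that
\begin{equation}
\label{eq:tangent}
\ln g_1(x_*+y)\ge\ln f(E_*)+y-a(e^{y/a}-1)\qquad\text{for all }y .
\end{equation}

Choose $r$ so that $X_0-x_*=d\ln H_0-a\ln\av{H_0^{d/a}}$. The last term of Eq.~\eqref{eq:tangent}, at $y=X_0-x_*$, then has mean zero. Since $\av{H_0}=d$, Eqs.~\eqref{eq:onedim} to \eqref{eq:tangent} give
\[
\Wm\le a\ln\av{H_0^{d/a}}-d-\ln d!-\ln f(E_*).
\]
We have $1\le d/a\le2$ and $\av{H_0^2}=d(d+1)$. H\"older's inequality bounds the first term by
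\[
d\ln d+(d-a)\ln(1+1/d)\le d\ln d+N/(2d).
\]
Stirling's bound $d!\ge\sqrt{2\pi d}\,(d/e)^d$ now yields
\begin{equation}
\label{eq:master}
\Wm\le\frac{N}{2d}-\ln\bigl(\sqrt{2\pi d}\,\max f\bigr).
\end{equation}

First let $k=0$ and $N\ge2$. Among densities with a given maximum, the uniform density has the least variance. Hence $\max f\ge[12(a+1+v)]^{-1/2}\ge[12(N+v)]^{-1/2}$. Since $\frac12+\frac12\ln(6/\pi)<0.83$, Eq.~\eqref{eq:bound} follows.

Next let $k\ge\max(1,2v)$. For $|y|\le a$,
\[
\frac{\psi_a(a+y)}{\psi_a(a)}=(1+y/a)^ae^{-y}\ge(1-y^2/a^2)^a\ge1-y^2/a .
\]
For $|y|>a$ the last expression is negative, so it is a lower bound for all $y$. Evaluating $f$ at $a+\av{\Ue}_{\rm end}$ gives $\max f\ge\psi_a(a)(1-v/a)$. Stirling's formula gives $\psi_a(a)\ge e^{-1/(12a)}/\sqrt{2\pi a}$. Using $k\le a\le d$ and $v/a\le1/2$ in Eq.~\eqref{eq:master}, we obtain
\[
\Wm\le\frac N{2d}+\frac1{12a}+\frac{2v}a\le\frac{N+2v}k .
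\]

\subsection{Number of trajectories}

Let $k=0$, $N\ge2$, and $v\le CN$. Let $\bar E$ be the mean of $H_1$ under $\rho_1$, which does not depend on $r$. Choose $r$ so that $x_c\coloneqq\bar E+\ln\mathcal Z_1$ equals $\ln\Omega_0(N)$. For $b>0$, consider the window $|x-x_c|\le b\sqrt N$. Inside it, Eq.~\eqref{eq:f} gives
\[
g_0(x_c+y)=\psi_N(N)\exp\bigl[-N(e^{y/N}-1-y/N)\bigr]\ge\frac{\exp(-b^2e^b/2)}{e\sqrt N}.
\]
Also $g_1\le\max\psi_{N/2}\le(\pi N)^{-1/2}$ everywhere. Hence $g_1/g_0\le M_b\coloneqq2\exp(b^2e^b/2)$ in the window.

We next bound the mass of $g_1$ outside the window. Under $\rho_1$, the variance of $H_1$ is $N/2+v$. By Chebyshev's inequality, the event $|H_1-\bar E|\le b\sqrt N/2$ fails with probability at most $(2+4C)/b^2$. On this event,
\[
X_1-x_c=H_1-\bar E+\ln f(H_1)\le b\sqrt N/2,
\]
because $f\le1$. The set $\{X_1<x_c-b\sqrt N\}$ has volume $e^{x_c-b\sqrt N}$, and on the same event $\rho_1\le e^{-x_c+b\sqrt N/2}$. The mass outside the window is therefore at most
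\[
\eta_b\coloneqq(2+4C)/b^2+e^{-b/2}.
\]

Split $w^*$ according to whether $X_0$ lies in the window. The inner part has second moment at most $M_b$, and the outer part has mean at most $\eta_b$. Thus
\begin{equation}
\av{|\bar w_n^*-1|}\le\sqrt{M_b/n}+2\eta_b .
\end{equation}
Choosing first $b$ and then $n$, in terms of $C$ and $\delta$ only, proves part (iii).

\end{document}
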